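# Fairness Transferability from Finite Samples: Demographic Parity Is Free, Equalized Odds Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

How much source data is needed to learn an accurate classifier that stays fair on every target within a given divergence of the source? We answer this for every divergence with convex balls that obeys the data processing inequality. For demographic parity, transfer has no statistical cost. For a class of complexity $d$, the ordinary $\Theta(d/\epsilon^2)$ examples suffice, whatever the divergence and however large the shift. This holds even when no finite sample can estimate the worst-case disparity of a given classifier. For equal opportunity and equalized odds under covariate shift, the sample size is multiplied by an explicit factor, which we determine up to logarithms and a rescaling of $\epsilon$. The factor is exponential in $1/\epsilon$ for the Kullback–Leibler divergence and infinite for total variation. We also identify the best possible distribution-free fairness certificate under covariate shift, and under arbitrary compositions of covariate and label shift. This settles the compound-shift problem left open by Chen, Raab, Wang and Liu.

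## 1 Introduction

A classifier is audited on one population and used on another. Chen, Raab, Wang and Liu [1] formalized this risk by letting an adversary move each group's distribution within a divergence budget. They bounded the resulting disparity of a given policy under covariate shift and under label shift, assuming that the source is known.

In practice the source is known only through a sample, and the policy has yet to be chosen. The adversary can put much of its weight on a subpopulation that the sample missed. Worst-case averages are therefore expensive, and sometimes impossible, to estimate [7, 8]. One would expect learning a policy with transferable fairness to be equally hard.

Our main result is that this depends on the fairness criterion. For demographic parity, a rare subpopulation matters only if its acceptance probabilities are extreme, and the policy can see this at prediction time. Clipping those probabilities at the right levels removes the danger for all divergences at once. For equalized odds, the dangerous subpopulation is identified by its labels, and we prove that no algorithm avoids the cost.

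### 1.1 Related Work

**Fairness under shift.** Mandal et al. [2] train classifiers that are fair under reweightings of the training sample, and list $f$-divergence balls as future work. Wang et al. [3] impose fairness over total variation balls, and Kang et al. [4] give certificates for particular shift models. Schrouff et al. [5] stress that real shifts are compound, and [1] leaves such shifts open because its bounds need the intermediate distributions. Compositions of covariate and label shift are known as factorizable joint shifts; see Tasche [6].

**Distributionally robust estimation.** Duchi and Namkoong [7] and Aigner-Horev, Rosenberg and Weiss [9] obtain rates for worst-case risk under Cressie–Read divergences. Li [8] treats one random variable under general $f$-divergences, and Kania [10] studies estimation of law-invariant risks through their values on Bernoulli variables. The bounds in this line deteriorate as the ball grows. Our Theorem 3.5 belongs to it, while Theorem 4.2 escapes that deterioration.

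**Borrowed ideas.** Lemma A.1 is a form of Kusuoka's representation [11]. The resampling argument for Theorem 3.2 follows Barber [12]. Two-sided clipping is classical winsorization, and it also appears as the flattest approximation in majorization theory [13]. Our oracle reduction follows Agarwal et al. [14], and our lower bound uses Ingster's second moment method.

### 1.2 Our Contributions

1. We learn optimal policies with transferable demographic parity, with sample size and number of classification calls independent of the divergence and budget (Theorem 4.2). We know of no earlier guarantee of this kind.
2. We determine the sample complexity of transferable equal opportunity and equalized odds for every divergence (Theorems 3.5 and 5.1).
3. We find the optimal certificate under covariate and compound shift (Theorem 3.2), and a closed-form compound bound that involves only the endpoints (Corollary 3.3).

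## 2 Formulation

*All proofs are in the appendix. The letter $C$ denotes universal constants. Spaces are standard Borel, and we make the usual measurability conventions.*

### 2.1 Algorithmic Prediction

The source $\mathcal S$ consists of a law $\mathcal S_g$ of $(X,Y)\in\mathcal X\times\{0,1\}$ for each group $g$ in a finite set $\mathcal G$. We observe $n$ independent examples per group, with empirical laws $\hat{\mathcal S}_g$.

A *policy* accepts ($\hat Y=1$) with probability $\pi_g(x)\in[0,1]$. Its error $\mathrm{err}(\pi)$ is a fixed weighted average over groups of $\mathbb E_{\mathcal S_g}|\pi_g(X)-Y|$. We write $\widehat{\mathrm{err}}$ for the empirical error.

A class $\Pi$ has *complexity* $d\ge1$ if, for any $k$ points and independent uniform signs $\sigma_i$,
$$\mathbb E\sup_{\pi\in\Pi}\sum_{i\le k}\sigma_i\pi_{g_i}(x_i)\le\sqrt{dk}.$$
For example, mixtures of classifiers from a class of VC dimension $d$ have complexity $O(d)$.

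### 2.2 Statistical Group Fairness

Let $\mathbf c(\pi_g,P)$ be the $2\times2$ *table* giving the law of $(Y,\hat Y)$ under $P$. Let $Q(P)=P(Y=1)$ be the qualification rate. A *disparity* $\Delta(\pi,\mathcal T)$ is a function of the tables $\mathbf c(\pi_g,\mathcal T_g)$.

Demographic parity (DP) sums the absolute gaps in acceptance rate over unordered pairs of groups. Equal opportunity (EOp) does the same for true positive rates. Equalized odds (EO) adds the gaps in false positive rates to EOp.

### 2.3 Bounded Distribution Shift

Each group has a divergence $D_g$, a budget $B_g\in[0,\infty]$, and balls
$$\mathcal B_g(P)=\{P'\ll P: D_g(P'\|P)\le B_g\}.$$

**Assumption 2.1.** We have $D_g(P\|P)=0$, the balls are convex, and applying the same Markov kernel to both arguments never increases $D_g$.

This covers all $f$-divergences and Rényi divergences. In particular it covers $\chi^2$, the variance of the reweighting coefficient used in [1].

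A *covariate shift* multiplies $\mathcal S_g$ by a density $a_g(x)$, and a *label shift* by a density $b_g(y)$. Any finite sequence of these has a density $a_g(x)b_g(y)$, and we call every shift of this form *compound*. A shift is *admissible* if its feature marginals satisfy $\mathcal T_g^X\in\mathcal B_g(\mathcal S_g^X)$ and each $Q(\mathcal T_g)$ lies in a given closed interval $I_g$. Fixing either covariate or compound shift, set
$$v(\pi,\mathcal S)=\sup\{\Delta(\pi,\mathcal T):\mathcal T\text{ admissible}\}.$$
The supremum includes targets that arise in response to $\pi$.

**Assumption 2.2.** For some $\kappa\in(0,1]$, each $Q(\mathcal S_g)$ lies in $I_g$ at distance at least $\kappa$ from any endpoint other than $0$ or $1$. On tables with qualification rates in the $I_g$, the disparity is $L$-Lipschitz, $L\ge1$, in the largest groupwise total variation distance.

For EO and EOp we take $I_g\subseteq[\kappa,1-\kappa]$, which gives $L\le2|\mathcal G|^2/\kappa$.

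## 3 General Bounds

### 3.1 The Optimal Certificate

The value $v$ depends on $\Pr(Y=1\mid X)$, which cannot be learned without assumptions. We first determine what can be certified in its place.

**Definition 3.1.** The *covariate envelope* of $P$ is $\mathcal B_g(P)$. Let $\mathcal E_g^\uparrow(P)$ consist of the laws of $(X,Y')$, where $(X,Y)$ has a law in $\mathcal B_g(P)$ and $Y'\ge Y$. Define $\mathcal E_g^\downarrow(P)$ likewise with $Y'\le Y$. The *compound envelope* is $\mathcal E_g^\uparrow(P)\cup\mathcal E_g^\downarrow(P)$. Let $\bar v(\pi,\mathcal S)$ be the supremum of $\Delta(\pi,\mathcal T)$ over $\mathcal T_g$ in the relevant envelope of $\mathcal S_g$ with $Q(\mathcal T_g)\in I_g$.

**Theorem 3.2.** Under covariate shift and under compound shift:

1. We have $v\le\bar v$.
2. Fix $\pi$ and $n$. Suppose a statistic $V$ satisfies $\Pr_{\mathcal S'}[V\ge v(\pi,\mathcal S')]\ge1-\beta$ for every source $\mathcal S'$. If $\mathcal S$ has atomless features and satisfies Assumption 2.2, then
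$$\Pr_{\mathcal S}[V\ge\bar v(\pi,\mathcal S)]\ge1-\beta.$$

Under covariate shift, part 2 also holds when $\pi$ is computed from the sample.

To an auditor, then, a compound shift amounts to a reweighting followed by relabeling in one direction per group.

### 3.2 Compound Shift

**Corollary 3.3.** Let $\mathcal T$ be any compound shift of $\mathcal S$, with qualification rates in $(0,1)$. Then
$$\Delta_{\rm EO}(\pi,\mathcal T)\le\Delta_{\rm EO}(\pi,\mathcal S)+(|\mathcal G|-1)\sum_g\frac{\mathrm{TV}(\mathcal T_g^X,\mathcal S_g^X)+|Q(\mathcal T_g)-Q(\mathcal S_g)|}{Q(\mathcal T_g)(1-Q(\mathcal T_g))}.$$

For a $\chi^2$ budget, the total variation term is at most $\sqrt{B_g}/2$. The bound thus uses exactly the two measurements of shift proposed in [1], and nothing about the intermediate distributions.

### 3.3 Learning

**Definition 3.4.** An *$(\epsilon,\beta)$-learner* for $\Pi$ receives the sample and a tolerance $\alpha$, and returns a policy $\tilde\pi$, not necessarily in $\Pi$. Whenever Assumption 2.2 holds and $\Pi_\alpha=\{\pi\in\Pi:\bar v(\pi,\mathcal S)\le\alpha\}$ is nonempty, it must satisfy, with probability at least $1-\beta$,
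$$v(\tilde\pi,\mathcal S)\le\alpha+\epsilon,\qquad \mathrm{err}(\tilde\pi)\le\inf_{\pi\in\Pi_\alpha}\mathrm{err}(\pi)+\epsilon.$$

The divergence enters through its values on coins:
$$\Gamma(\epsilon)=\max_g\ \sup\big\{p^2/q:\ p\ge\epsilon,\ \mathrm{Ber}(p)\in\mathcal B_g(\mathrm{Ber}(q))\big\}\in[1,\infty].$$

**Theorem 3.5.** Let $\epsilon\le1$ and $\epsilon_0=\kappa\epsilon/(24L)$. Suppose
$$n\ge C\,\Gamma(\epsilon_0)\,\frac{d+\log(|\mathcal G|/\beta)}{\epsilon_0^2}\,\log^6(en).$$
Under either kind of shift, with probability at least $1-\beta$, every $\pi\in\Pi$ has $|\bar v(\pi,\hat{\mathcal S})-\bar v(\pi,\mathcal S)|\le\epsilon/2$. Moreover, minimizing $\widehat{\mathrm{err}}$ to within $\epsilon/2$ subject to $\bar v(\pi,\hat{\mathcal S})\le\alpha+\epsilon/2$ is an $(\epsilon,\beta)$-learner.

The next two sections ask whether a learner needs the factor $\Gamma$.

## 4 Demographic Parity

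In this section $I_g=[0,1]$, and $\Delta$ is any function of the acceptance rates that is $L$-Lipschitz in the supremum norm. The largest pairwise gap, for instance, has $L=2$. Only feature marginals matter, so $v=\bar v$, and the value is the same for covariate shifts, compound shifts and arbitrary shifts within the balls.

Let $\nu$ be a law on $[0,1]$ with median $z_0$. For $\delta>0$, let $\mathrm{clip}_{\nu,\delta}$ be the projection onto $[\tau^-,\tau^+]$, where
$$\tau^+=\min\{t\ge z_0:\mathbb E_\nu(Z-t)_+\le2\delta\},\qquad \tau^-=\max\{t\le z_0:\mathbb E_\nu(t-Z)_+\le2\delta\}.\tag{1}$$
For the rest of the section, put $\delta=C\sqrt{(d+\log(|\mathcal G|/\beta))/n}$.

**Theorem 4.1.** With probability at least $1-\beta$, the following holds for every $\pi\in\Pi$. Let $\tilde\pi_g=\mathrm{clip}_{\nu_g,\delta}\circ\pi_g$, where $\nu_g$ is the empirical law of $\pi_g(X)$. Then $\mathbb E_{\mathcal S_g}|\tilde\pi_g-\pi_g|\le6\delta$ for all $g$. Moreover, simultaneously for all divergences, budgets and disparities of this section,
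$$v(\tilde\pi,\mathcal S)\le v(\pi,\hat{\mathcal S})+8L\delta.$$

One repair, which uses neither the labels nor the divergence, makes every in-sample robustness audit valid for the population.

To learn, we must also allow for the best policy failing the in-sample audit. We therefore require only that the policy be close on the sample to vectors $u_g\in[0,1]^n$ that pass it. Write $\hat v(u)$ for the worst-case disparity of these values when the $n$ indices of each group are reweighted within its ball. Solve
$$\min_{\pi\in\Pi,\ u}\ \widehat{\mathrm{err}}(\pi)\quad\text{subject to}\quad\hat v(u)\le\alpha+8L\delta,\qquad\frac1n\sum_i|\pi_g(X_{g,i})-u_{g,i}|\le6\delta\ \ \forall g.\tag{2}$$
Given a solution $(\hat\pi,\hat u)$, return $\tilde\pi_g=\mathrm{clip}_{\nu_g,8\delta}\circ\hat\pi_g$, where $\nu_g$ is now the empirical law of $\hat u_g$.

**Theorem 4.2.** For every divergence and every budget, this is an $(\epsilon,\beta)$-learner once
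$$n\ge CL^2\,\frac{d+\log(|\mathcal G|/\beta)}{\epsilon^2}.$$
Suppose also that $\Delta$ is convex in the acceptance rates and that $\Pi$ consists of the mixtures of a class $\mathcal H$. Then the learner can be implemented with $O(\delta^{-2}\log(2|\mathcal G|)\log(1/\delta))$ cost-sensitive classification calls to $\mathcal H$, and as many linear optimizations over the convex set $\{u:\hat v(u)\le\alpha+8L\delta\}$.

The order $d/\epsilon^2$ is optimal, since it is needed with no shift and no fairness constraint [15, Ch. 5]. The result also extends to several classes.

**Corollary 4.3.** Suppose there are $m$ labels, each coordinate of $\Pi$ has complexity $d$, and
$$\Delta=\max_{y,g,h}\big|\Pr(\hat Y=y\mid g)-\Pr(\hat Y=y\mid h)\big|.$$
Then $O\big(m^6(d+\log(m|\mathcal G|/\beta))/\epsilon^2\big)$ examples per group suffice, for every divergence and budget.

## 5 Equal Opportunity and Equalized Odds

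**Theorem 5.1.** Consider EOp or EO under covariate shift. Take two equally weighted groups with any common divergence and budget, and $I_g=[1/4,3/4]$. Let $\epsilon\le1/252$ and $\Gamma=\Gamma(252\epsilon)$.

1. If $\Gamma<\infty$ and $d\ge C\log(\log(e\Gamma)/\epsilon)$, there is a class of complexity $d$ for which every $(\epsilon,1/3)$-learner needs
$$n\ge\frac{d\,\Gamma}{C\epsilon^2}.$$
2. There is a class of two policies for which every $(\epsilon,1/3)$-learner needs $n\ge1/(2q)$ whenever $\mathrm{Ber}(p)\in\mathcal B_g(\mathrm{Ber}(q))$ for some $p\ge\max(2q,252\epsilon)$. In particular, if $\Gamma=\infty$, no sample size suffices.

The learner may output any randomized policy, and it is asked for accuracy only on the source. The factor $\Gamma$ is therefore caused by the fairness requirement alone.

## 6 Comparisons across Divergences

The table gives sample complexities under covariate shift for a budget $0<B<\infty$ and small $\epsilon$, with $|\mathcal G|$ and $\kappa$ fixed. The last column omits factors polylogarithmic in the entry and takes $d$ as in Theorem 5.1.

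| Divergence | DP | EOp and EO |
|---|---|---|
| $\chi^2$ | $d/\epsilon^2$ | $(1+B)\,d/\epsilon^2$ |
| Rényi of order $a\in[2,\infty]$ | $d/\epsilon^2$ | $e^B d/\epsilon^2$ |
| Rényi of order $a\in(1,2)$, $B$ fixed | $d/\epsilon^2$ | $d/\epsilon^{a/(a-1)}$ |
| Kullback–Leibler | $d/\epsilon^2$ | $d\,e^{\Theta(B/\epsilon)}$ |
| Total variation, Hellinger | $d/\epsilon^2$ | impossible |

## 7 Conclusion and Discussion

Without shift, demographic parity and equalized odds have comparable sample complexities. Under bounded shift the first is unaffected, while the second can become exponentially expensive or unlearnable. For a given policy, the envelope $\bar v$ is the best that a distribution-free audit can report.

These results have limits. Accuracy is measured on the source, and optimizing worst-case accuracy incurs the costs studied in [7, 9]. Clipping uses group membership at prediction time. Targets are reweightings of the source, and Assumption 2.1 excludes Wasserstein distances. Finally, we have not determined whether Theorem 3.5 is tight for learning under compound shift.

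## A Omitted Proofs

We drop the group index when working within one group. For a law $\mu$ on $[0,1]$, let
$$H^+_\mu(t)=\mathbb E_\mu(Z-t)_+,\qquad H^-_\mu(t)=\mathbb E_\mu(t-Z)_+.$$
A star denotes a nonincreasing quantile function. We use the standard identity
$$\Lambda_\mu(u):=\int_0^u\mu^*=\min_{t\in\mathbb R}\{ut+H^+_\mu(t)\},\tag{3}$$
whose minimum is attained at some $t\in[0,1]$ with $\mu((t,1])\le u$.

Let $\mathcal W$ be the set of nonincreasing densities of laws in the ball around the uniform law on $(0,1)$. For $w\in\mathcal W$, let $u_s$ be the length of $\{w>s\}$, so that $\int_0^\infty u_s\,ds=1$.

**Lemma A.1.** If $\omega P\in\mathcal B(P)$, then $\omega^*\in\mathcal W$. If $f$ takes values in $[0,1]$ and has law $\mu$ under $P$, then
$$\sup_{P'\in\mathcal B(P)}\mathbb E_{P'}f=\rho(\mu):=\sup_{w\in\mathcal W}\int_0^\infty\Lambda_\mu(u_s)\,ds.$$
Consequently, if $H^+_\mu(t)\le H^+_\nu(t-\gamma)$ for all real $t$, then $\rho(\mu)\le\rho(\nu)+\gamma$.

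*Proof.* Rank points by $\omega$, breaking ties at random. This is a kernel producing a variable $U$ that is uniform under $P$ and satisfies $\omega=\omega^*(U)$. Under $\omega P$, the variable $U$ has density $\omega^*$, so data processing gives $\omega^*\in\mathcal W$. The rearrangement inequality gives $\mathbb E_P[\omega f]\le\int\omega^*\mu^*$.

Conversely, the kernel $u\mapsto P(\cdot\mid f=\mu^*(u))$ sends the uniform law to $P$. It sends $w\in\mathcal W$ to a member of $\mathcal B(P)$ under which $f$ has mean $\int w\mu^*$. Fubini's theorem gives $\int w\mu^*=\int_0^\infty\Lambda_\mu(u_s)\,ds$.

For the last claim, (3) gives $\Lambda_\mu(u)\le\Lambda_\nu(u)+\gamma u$. ∎

### Proof of Theorem 3.2

*Statement:* $\bar v$ bounds $v$, and no valid certificate is smaller.

*Part 1.* Let $\eta(x)=\Pr_{\mathcal S}(Y=1\mid x)$. Let $P'$ have features $\mathcal T^X$ and conditional label probability $\eta$. Data processing gives $P'\in\mathcal B(\mathcal S)$. Under covariate shift, $\mathcal T=P'$. Under compound shift, the conditional label probability of $\mathcal T$ is
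$$\frac{b(1)\eta}{b(1)\eta+b(0)(1-\eta)}.$$
This is at least $\eta$ almost everywhere if $b(1)\ge b(0)$, and at most $\eta$ otherwise. So $\mathcal T$ arises from $P'$ by relabeling in one direction.

*Part 2.* Fix $\gamma>0$ and a target $\mathcal T$ as in Definition 3.1 with $\Delta(\pi,\mathcal T)>\bar v(\pi,\mathcal S)-\gamma$. The sets $\mathcal B$, $\mathcal E^\uparrow$ and $\mathcal E^\downarrow$ are convex and contain the source. After mixing slightly with $\mathcal S$, we may assume each $Q(\mathcal T_g)$ is interior to $I_g$ relative to $[0,1]$.

In each group, write the target as a reweighting by $\omega(x,y)$ followed by a relabeling kernel, which is the identity in the covariate case. Draw $N$ independent points $(X_i,Y_i)$ from the source, and draw $Y_i'$ from the kernel. The $X_i$ are almost surely distinct. Let $\mathcal S^N$ choose $i$ uniformly and output $(X_i,Y_i)$, except that with probability $1/N$ it outputs $(X_i,Y_i')$.

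Give the point with the $k$th largest value of $\omega$ the weight $\int_{(k-1)/N}^{k/N}\omega^*$. By Lemma A.1 and data processing, these weights lie in the ball around the uniform law on the $X_i$. Their $\ell_1$ distance from $(\omega(X_i,Y_i)/N)_i$ is at most the $L^1$ distance between the true and empirical quantile functions of $\omega$. This tends to zero almost surely because $\omega$ is integrable. Let $\mathcal T^N$ put these weights on the points $(X_i,Y_i')$. By the law of large numbers, its tables converge almost surely to those of $\mathcal T$.

In the covariate case, $\mathcal T^N$ is a covariate shift of $\mathcal S^N$. In the compound case, it is the limit of compound shifts of $\mathcal S^N$ with this feature marginal, as $b(1)/b(0)$ tends to $\infty$ for $\mathcal E^\uparrow$ or to $0$ for $\mathcal E^\downarrow$. Hence, almost surely,
$$\liminf_N v(\pi,\mathcal S^N)\ge\Delta(\pi,\mathcal T)>\bar v(\pi,\mathcal S)-\gamma.\tag{4}$$

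With probability $1-o(1)$, a sample of size $n$ from $\mathcal S^N$ has distinct indices and no altered labels. By exchangeability, we may then identify it with the first $n$ points, which form a sample from $\mathcal S$. Validity of $V$ for $\mathcal S^N$ and (4) give $\Pr_{\mathcal S}[V\ge\bar v-\gamma]\ge1-\beta$. Let $\gamma\to0$.

In the covariate case, $\mathcal S^N$ is the empirical law and does not depend on $\mathcal T$. We may therefore condition on the first $n$ points and on the algorithm's randomness before choosing $\mathcal T$. Then (4) holds for a learned $\pi$ as well, and the same conclusion follows. ∎

### Proof of Corollary 3.3

*Statement:* the endpoint marginals control EO.

Let $t=\mathrm{TV}(\mathcal T^X,\mathcal S^X)$, which equals $\mathrm{TV}(P',\mathcal S)$ for the law $P'$ above. Let $e_1$ and $e_0$ be the changes in $\Pr(Y=1,\hat Y=1)$ and $\Pr(Y=1,\hat Y=0)$ from $\mathcal S$ to $\mathcal T$. Put $e=e_1+e_0=Q(\mathcal T)-Q(\mathcal S)$.

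Because the relabeling goes in one direction, either $e_0,e_1\ge-t$ or $e_0,e_1\le t$. If $r$ and $r'$ are the source and target true positive rates, then
$$Q(\mathcal T)(r'-r)=e_1-re=(1-r)e-e_0.$$
In either case, these two expressions give $|r'-r|\le(t+|e|)/Q(\mathcal T)$. Likewise, the false positive rate moves by at most $(t+|e|)/(1-Q(\mathcal T))$. Each group belongs to $|\mathcal G|-1$ pairs. ∎

### Proof of Theorem 3.5

*Statement:* the empirical envelope is uniformly accurate.

*Step 1: support functions.* For $\theta\in[0,1]^4$, let $f(x,y)=\theta_{y1}\pi(x)+\theta_{y0}(1-\pi(x))$. The tables attainable in $\mathcal B(P)$, $\mathcal E^\uparrow(P)$ and $\mathcal E^\downarrow(P)$ form three convex sets. By Lemma A.1, their support functions at $\theta$ are the values of $\rho$ at the laws of
$$f(X,Y),\qquad \max_{y\ge Y}f(X,y),\qquad \max_{y\le Y}f(X,y).$$
Let $\mathcal F$ collect these functions over all $\pi$ and $\theta$. They take values in $[0,1]$ and are 1-Lipschitz in $\pi(x)$ and in $\theta$.

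If $\Pi$ shatters $k$ points with margin $\gamma$, then $\gamma k\le\sqrt{dk}$. So $\mathrm{fat}(\gamma)\le d/\gamma^2$. A $[0,1]$-valued class has a supremum-norm $\gamma$-cover on $k$ points of log-size at most $C(1+\mathrm{fat}(\gamma/4))\log^2(ek/\gamma)$ [15, Thm. 12.8]. Discretizing $\theta$, we obtain $\gamma$-covers of $\mathcal F$ on any $2n$ points of log-size at most $Cd\gamma^{-2}\log^2(en)$, for $1/n\le\gamma\le1$.

*Step 2: a relative deviation bound.* Let $\zeta=C\big(\sqrt d\log^2(en)+\sqrt{\log(1/\beta')}\big)/\sqrt n$. We claim that, with probability at least $1-\beta'$, all $f\in\mathcal F$ and $t\ge0$ satisfy
$$|(P-P_n)(f-t)_+|\le\zeta\sqrt{(P+P_n)(f>t)}.\tag{5}$$

Suppose $h=(f-t)_+$ violates (5), and draw an independent empirical law $P_n'$. By Chebyshev's and Markov's inequalities, with probability at least $1/2$,
$$|(P-P_n')h|\le2\sqrt{P(f>t)/n}\quad\text{and}\quad P_n'(f>t)\le4P(f>t).$$
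Since $\zeta\ge4/\sqrt n$, this gives $n|(P_n-P_n')h|>\zeta\sqrt{nk}/4$, where $k$ is the number of the $2n$ points at which $h\ne0$.

Condition on these points, and swap the two samples coordinatewise using random signs. Fix $k$ and consider those $h$ with at most $k$ nonzero values. Approximate $f$ by a cover element $f'$, and let $t'$ be a multiple of $\gamma$ in $[t+\gamma,t+2\gamma]$. Then $(f'-t')_+$ vanishes wherever $h$ does, and is within $3\gamma$ of $h$ elsewhere. This yields Euclidean covers of radius $3\gamma\sqrt k$ and log-size at most $Cd\gamma^{-2}\log^2(en)$.

Dudley's entropy integral, truncated at $\gamma=1/n$, bounds the expected supremum of $n|(P_n-P_n')h|$ by $C\sqrt{kd}\log^2(en)$. This supremum is a convex $\sqrt k$-Lipschitz function of the signs. By Talagrand's inequality [16, Ch. 4], it exceeds its mean by $C\sqrt{k\log(8n/\beta')}$ with probability at most $\beta'/(4n)$. A union bound over $k\le2n$ proves (5).

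*Step 3: top quantiles.* Let $\mu$ and $\nu$ be the true and empirical laws of $f$, in either order. We show that (5) implies
$$\Lambda_\mu(u)\le\Lambda_\nu(u)+12\zeta\sqrt u\qquad(0<u\le1).\tag{6}$$
Let $t_0$ be a minimizer in (3) for $\nu$, with $\nu((t_0,1])\le u$. Put $N(t)=(\mu+\nu)((t,1])$. For $t\ge t_0$ and $\gamma>0$,
$$\gamma\,\mu((t+\gamma,1])\le H^+_\mu(t)-H^+_\mu(t+\gamma)\le\gamma u+2\zeta\sqrt{N(t)}.$$
Hence $N(t+\gamma)\le2u+2\zeta\sqrt{N(t)}/\gamma$.

While $N(t)>16u$, the step $\gamma=16\zeta/\sqrt{N(t)}$ therefore divides $N$ by at least four. Successive steps at least double in length, and each is at most $4\zeta/\sqrt u$. Starting from $t_0$, we reach $t_1\le t_0+8\zeta/\sqrt u$ with $N(t_1)\le16u$. Then
$$\Lambda_\mu(u)\le ut_1+H^+_\mu(t_1)\le ut_0+8\zeta\sqrt u+H^+_\nu(t_0)+4\zeta\sqrt u,$$
which is (6).

*Step 4: worst-case means.* Let $\Gamma=\Gamma(\epsilon_0)$, $w\in\mathcal W$ and $W(u)=\int_0^uw$. Data processing gives $\mathrm{Ber}(W(u))\in\mathcal B(\mathrm{Ber}(u))$, so
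$$su_s\le W(u_s)\le\max\{\epsilon_0,\sqrt{\Gamma u_s}\}.$$
Put $s_0=\Gamma/\epsilon_0$. The display implies $u_s\le\Gamma/s^2$ for $s\le s_0$. It follows that $\int_{s_0}^\infty u_s\,ds\le W(u_{s_0})\le\epsilon_0$. In Lemma A.1, apply (6) below $s_0$ and the trivial bound $|\Lambda_\mu(u)-\Lambda_\nu(u)|\le u$ above it:
$$|\rho(\mu)-\rho(\nu)|\le\epsilon_0+12\zeta\sqrt\Gamma\big(1+\log(\sqrt\Gamma/\epsilon_0)\big)\le2\epsilon_0.$$
The last inequality uses the assumed sample size, with $\beta'=\beta/(3|\mathcal G|)$.

*Step 5: disparities.* The total variation distance between two tables is $\max_{\theta\in[0,1]^4}\langle\theta,\mathbf c-\mathbf c'\rangle$. By the minimax theorem, every table in one of the three population sets is within $4\epsilon_0$ of a table in its empirical counterpart, and conversely.

By Hoeffding's inequality, the empirical qualification rates have margin $\kappa/2$ in $I_g$, except with probability $\beta/3$. If the original table has its qualification rate in $I_g$, mix the approximating table with that of its own source, giving the source weight $8\epsilon_0/\kappa$. The result has its rate in $I_g$ and lies within $12\epsilon_0/\kappa$ of the original. Thus the two values of $\bar v$ differ by at most $12L\epsilon_0/\kappa=\epsilon/2$.

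Finally, the usual Rademacher bound gives $\sup_\Pi|\widehat{\mathrm{err}}-\mathrm{err}|\le\epsilon/4$, except with probability $\beta/3$. Every member of $\Pi_\alpha$ is empirically feasible, so the learning guarantee follows. ∎

### Proof of Theorem 4.1

*Statement:* clipping makes every empirical audit valid.

Call $\mu$ and $\nu$ *$\delta$-close* if $|H^\pm_\mu(t)-H^\pm_\nu(t)|\le\delta$ for all $t$ and both signs. It suffices to check $t\in[0,1]$, and the means then differ by at most $\delta$. If $\mathbb E|Z-Z'|\le\delta$, the laws of $Z$ and $Z'$ are $\delta$-close.

Let $\check\mu$ be the law of $1-Z$ for $Z\sim\mu$, and put $J(\mu)=[1-\rho(\check\mu),\rho(\mu)]$. By Lemma A.1 and convexity, $J(\mu)$ is the closure of the set of attainable acceptance rates when $\pi(X)$ has law $\mu$. So $v$ and $\hat v$ are maxima of $\Delta$ over products of such intervals.

**Lemma A.2.** Let $\mu$ and $\nu$ be $\delta$-close. Let $z_0$ satisfy $\nu([0,z_0])\ge\gamma$ and $\nu([z_0,1])\ge\gamma$, and define $\tau^\pm$ by (1) with this $z_0$. Let $\bar Z$ be the projection of $Z\sim\mu$ onto $[\tau^-,\tau^+]$. Then
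$$\mathbb E|\bar Z-Z|\le6\delta,\qquad|\mathbb E\bar Z-\mathbb E_\nu Z|\le4\delta.$$
Suppose $Z'\sim\mu'$ always lies between $z_0$ and $\bar Z$, and $|\mathbb EZ'-\mathbb E_\nu Z|\le e$. Then, for every divergence and budget,
$$J(\mu')\subseteq J(\nu)+[-e/\gamma,\ e/\gamma].$$

*Proof.* In expectation, the projection removes $H^+_\mu(\tau^+)$ and adds $H^-_\mu(\tau^-)$. Both lie in $[0,3\delta]$, which gives the first two bounds.

For $t\ge\tau^+$ we have $H^+_{\mu'}(t)=0$. If $z_0\le t<\tau^+$, then $H^+_\nu(\tau^+)=2\delta$ by continuity, and
$$H^+_{\mu'}(t)\le H^+_\mu(t)-H^+_\mu(\tau^+)\le\big(H^+_\nu(t)+\delta\big)-\delta=H^+_\nu(t).$$
Thus $H^+_{\mu'}\le H^+_\nu$ on $[z_0,\infty)$, with no error term. Symmetrically, $H^-_{\mu'}\le H^-_\nu$ on $(-\infty,z_0]$.

For $t\le z_0$, the identity $H^+(t)-H^-(t)=\mathbb EZ-t$ now gives
$$H^+_{\mu'}(t)\le H^+_\nu(t)+e\le H^+_\nu(t-e/\gamma),$$
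where the second step uses $\nu([t,1])\ge\gamma$. Since $H^+_\nu$ is nonincreasing, $H^+_{\mu'}(t)\le H^+_\nu(t-e/\gamma)$ holds for every $t$. Lemma A.1 bounds the upper endpoint of $J(\mu')$. The reflection $z\mapsto1-z$ bounds the lower endpoint. ∎

Taking a median for $z_0$ and $Z'=\bar Z$, the law $\mu'$ of $\mathrm{clip}_{\nu,\delta}(Z)$ satisfies
$$J(\mu')\subseteq J(\nu)+[-8\delta,8\delta].\tag{7}$$

By the contraction principle [16, Ch. 4], the classes $(\pi-t)_+$, $(t-\pi)_+$ and $|\pi-y|$, for $\pi\in\Pi$ and $t\in[0,1]$, have Rademacher averages at most $(\sqrt d+1)/\sqrt n$. Symmetrization and McDiarmid's inequality show that the following event has probability at least $1-\beta$:

> $(\mathsf E)$ For all $\pi\in\Pi$ and all $g$, the true and empirical laws of $\pi_g(X)$ are $\delta$-close, and $|\widehat{\mathrm{err}}(\pi)-\mathrm{err}(\pi)|\le\delta$.

This event involves no divergence. On it, apply Lemma A.2 and (7) with $\mu$ the true law and $\nu$ the empirical law, and use the Lipschitz property of $\Delta$. ∎

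### Proof of Theorem 4.2

*Statement:* DP is learnable at the ordinary rate.

Work on $(\mathsf E)$, and let $\pi^\star\in\Pi_\alpha$. Apply Lemma A.2 with the roles reversed, so that $\mu$ is the empirical law of $\pi_g^\star$ and $\nu$ is its true law. The clipped sample values $u_g$ are within $6\delta$ of $\pi_g^\star$ on average. By (7), $\hat v(u)\le\alpha+8L\delta$. So $(\pi^\star,u)$ is feasible in (2).

Now let $(\hat\pi,\hat u)$ be an approximate solution of (2). We require $\hat v(\hat u)\le\alpha+8L\delta$, average distances at most $7\delta$, and an objective at most $2\delta$ above the optimum. The true law of $\hat\pi_g$ is then $8\delta$-close to the empirical law of $\hat u_g$. Lemma A.2 and (7), with $8\delta$ in place of $\delta$, give
$$v(\tilde\pi,\mathcal S)\le\hat v(\hat u)+64L\delta\le\alpha+72L\delta,$$
$$\mathrm{err}(\tilde\pi)\le\mathrm{err}(\hat\pi)+48\delta\le\mathrm{err}(\pi^\star)+52\delta.$$
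Taking $\delta\le\epsilon/(72L)$ proves the sample bound.

For the implementation, $\hat v$ is a supremum of convex functions, so $\mathcal U=\{u:\hat v(u)\le\alpha+8L\delta\}$ is convex. Given a level $e\in[0,1]$, consider the payoff
$$\lambda_0\big(\widehat{\mathrm{err}}(\pi)-e\big)+\sum_g\lambda_g\Big(\frac1n\sum_is_{g,i}\big(\pi_g(X_{g,i})-u_{g,i}\big)-6\delta\Big),$$
with $\lambda$ in the simplex and $s_g\in[-1,1]^n$.

Update $\lambda$ by multiplicative weights, and each $s_g$ by projected gradient ascent on its own bracket. After $R$ rounds the average regret is $O(\sqrt{\log(2|\mathcal G|)/R})$. A best response in $\Pi\times\mathcal U$ takes one classification call and one linear optimization.

If $e$ is at least the optimum of (2), every best response has nonpositive payoff. For $R=C\delta^{-2}\log(2|\mathcal G|)$, the average response then has $\widehat{\mathrm{err}}\le e+\delta$ and distances at most $7\delta$. These conditions can be checked, so bisection on $e$ to precision $\delta$ gives the required approximate solution. ∎

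### Proof of Corollary 4.3

*Statement:* the same holds for $m$ classes.

We need a clipping map that preserves the simplex. Let $\mu$ and $\nu$ be laws on the simplex whose coordinates are $\delta$-close, and put $\gamma=1/(2m)$. By a union bound, the lower $\gamma$-quantiles of the coordinates of $\nu$ sum to at most one, and the upper $\gamma$-quantiles sum to at least one. Choose centers $z_{0,y}$ between them that sum to one, and project each coordinate as in Lemma A.2.

If the resulting sum exceeds one, restore it by moving the coordinates that lie above their centers proportionally toward them. Treat a deficit symmetrically. This at most doubles the $\ell_1$ change, whose expectation is therefore at most $12m\delta$. Lemma A.2 applies with $e=13m\delta$, so each coordinate's interval $J$ extends at most $26m^2\delta$ beyond that of $\nu$.

The worst-case disparity depends only on these intervals. Event $(\mathsf E)$ holds coordinatewise with $\log(m|\mathcal G|/\beta)$ in the definition of $\delta$, and with error deviation at most $m\delta$. Repeat the preceding proof with simplex-valued $u$, average $\ell_1$ distance $12m\delta$, tolerance $\alpha+52m^2\delta$, and final clipping parameter $13m\delta$. The excess error and excess disparity are both $O(m^3\delta)$. ∎

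### Proof of Theorem 5.1

*Statement:* EOp and EO require the factor $\Gamma$.

*A common construction.* Fix $\mathrm{Ber}(p)\in\mathcal B(\mathrm{Ber}(q))$ with $p\ge\max(2q,252\epsilon)$. Both groups have the same source, made of three parts with disjoint feature supports:

- hard positives, of mass $q/4$ and feature law $P^+$;
- easy positives, of mass $1/2-q/4$, at a single point $x_+$;
- negatives, of mass $1/2$ and feature law $P^-$.

Labels are determined by features, so every reweighting is a covariate shift and $v=\bar v$.

Let $t$ be the fraction of a target's positives that are hard. By data processing, the attainable values of $t$ depend only on the three masses. Each is attained by a reweighting that is constant on each part. Let $\ell=\sup t-\inf t$.

Consider the kernel that sends a coin showing 1 to the hard positives with probability $1/4$, and sends all remaining mass to the other two parts in proportion. It maps $\mathrm{Ber}(q)$ to the source. It maps $\mathrm{Ber}(p)$ to a target with hard mass $p/4$ and qualification rate in $[1/2,5/8]$. Therefore
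$$\ell\ge\frac{2p}5-\frac q2\ge\frac p7.$$

For a policy $\pi$, let $f$ be the average of its two group policies, and put $z=1-f(x_+)+P^+f$. Under a reweighting constant on the parts, group $g$ has true positive rate $(1-t)\pi_g(x_+)+tP^+\pi_g$. Send the two groups to opposite extremes of $t$, in both orders, and average the signed gaps. For both EOp and EO this gives
$$v(\pi,\mathcal S)\ge\ell(1-z).\tag{8}$$
Direct calculation gives
$$\mathrm{err}(\pi)=\frac q4+\Big(\frac12-\frac q4\Big)z-\frac12\big(P^+f-P^-f\big).\tag{9}$$

*Part 2.* Let $\Pi$ consist of $\mathbf 1\{x=x_+\}$ and the zero policy, and take $\alpha=0$. For $j\in[N]$, let $\mathcal S^j$ be the construction with $P^+$ the point mass at $j$ and $P^-$ uniform on $[N]\setminus\{j\}$. Put $z_j=1-f(x_+)+f(j)$. The zero policy is feasible, so by (8), success on $\mathcal S^j$ requires $z_j\ge1-\epsilon/\ell\ge1/2$.

Let $\mathcal S^0$ have positives of mass $1/2$ at $x_+$ and negatives uniform on $[N]$. Here $\mathbf 1\{x=x_+\}$ is feasible and has zero error. So success requires $N^{-1}\sum_jz_j\le2\epsilon$. For uniform $j$, it follows that $z_j\ge1/2$ has probability at most $1/3+4\epsilon$ under $\mathcal S^0$.

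In each group, $\mathrm{TV}(\mathcal S^0,\mathcal S^j)\le q/4+1/(2N)$. Hence
$$\frac23\le\frac13+4\epsilon+2n\Big(\frac q4+\frac1{2N}\Big).$$
Letting $N\to\infty$ gives $n\ge1/(2q)$.

*Part 1.* If $\Gamma\le4$, take $\alpha=2$, which makes the constraint vacuous. The class of all binary functions on $\lfloor d\rfloor$ points has complexity $d$ and requires $\Omega(d/\epsilon^2)$ examples [15, Thm. 5.2].

Otherwise, choose an admissible pair with $p\ge252\epsilon$ and $p^2/q\ge\Gamma/2$. This forces $p\ge2q$, and also $1/q\le\Gamma/\epsilon^2$. Set
$$\xi=42\epsilon/p\le1/6,\qquad K=\lfloor e^{d/4}\rfloor,\qquad M=\lceil e^d\rceil.$$
The features other than $x_+$ lie in $\{0,1\}^{K\times M}$. For $A\in[M]^K$, let $s_A(x)=K^{-1}\sum_kx_{k,A_k}$, and define
$$\pi_A(x)=\min\{\xi,(s_A(x)-\tfrac12-\xi)_+\},\qquad\pi_A(x_+)=1.$$
On the cube, each $\pi_A$ is a fixed 1-Lipschitz function of an average of coordinates. By contraction and Massart's finite class bound, $\Pi=\{\pi_A\}$ has complexity at most $\frac12\log(KM)\le d$.

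Let $U$ be the uniform law on the cube. Let $P_A$ be the product law that gives the $K$ selected bits mean $1/2+3\xi$ and leaves the others fair. Take
$$P^+=P_A(\cdot\mid s_A\ge\tfrac12+2\xi),\qquad P^-=U(\cdot\mid s_A\le\tfrac12+\xi).$$
By Hoeffding's inequality, each conditioning changes the law by at most $\eta=e^{-2K\xi^2}$ in total variation.

The policy $\pi_A$ equals $\xi$ on hard positives and $0$ on negatives. Its worst-case disparity is $\alpha:=\ell(1-\xi)$ under both criteria, and this number does not depend on $A$. It has $z=\xi$ and $P^+\pi_A-P^-\pi_A=\xi$.

By (8), a successful output has $z\ge\xi-\epsilon/\ell$. Comparing its error with that of $\pi_A$ in (9) gives
$$P^+f-P^-f\ge\xi-3\epsilon/\ell\ge\xi/2.\tag{10}$$

Suppose $n\le d/(360\xi^2q)$, and draw $A$ uniformly. With $C$ large, the assumption on $d$ gives $\eta\le\exp(-e^{d/8})$, and hence $2n\eta\le0.1$ and $2\eta\le\xi/4$. At a cost of $0.1$ in probability, replace $P^+$ and $P^-$ by $P_A$ and $U$ in the sample. Inequality (10) implies $P_Af-Uf\ge\xi/4$.

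By Markov's inequality, the sample has at most $5nq$ hard positives, except with probability $0.1$. Condition on which part each example belongs to. Only the hard positives now depend on $A$. For $k\le5nq+2$,
$$\chi^2\big(\mathbb E_AP_A^{\otimes k}\,\big\|\,U^{\otimes k}\big)=\Big(1+\frac{(1+36\xi^2)^k-1}{M}\Big)^K-1\le\exp(4e^{-d/4})-1,$$
where we used $(1+36\xi^2)^k\le4e^{d/2}$.

Draw two further points $x',x''$ from $P_A$. Then
$$\mathbb E(P_Af-Uf)^2=\mathbb E\big[(f(x')-Uf)(f(x'')-Uf)\big].$$
The right side would vanish if these two points and all the hard positives were uniform. Its integrand lies in $[-1,1]$, so the $\chi^2$ bound shows that it is $O(e^{-d/8})$.

By Markov's inequality, the learner succeeds with probability at most $0.2+O(\xi^{-2}e^{-d/8})$, which is less than $2/3$. Therefore
$$n>\frac d{360\xi^2q}\ge\frac{d\,\Gamma}{720\cdot42^2\,\epsilon^2}.\qquad∎$$

### Omitted details for Section 6

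- **$\chi^2$.** We have $p^2/q\le1+\chi^2(\mathrm{Ber}(p)\|\mathrm{Ber}(q))$, with equality at $p=1$. So $\Gamma=1+B$.
- **Rényi, $a\ge2$.** Monotonicity in the order gives $p^2/q\le e^B$. The pair $(1,e^{-B})$ attains this.
- **Rényi, $1<a<2$.** For $p\ge q$, the condition $p^aq^{1-a}\le e^{(a-1)B}$ is necessary, and $p^aq^{1-a}\le e^{(a-1)B}-1$ is sufficient. So $\Gamma(\epsilon)\asymp\epsilon^{2-a/(a-1)}$.
- **Kullback–Leibler.** For $p\ge q$, the divergence lies between $p\log(p/q)-p$ and $p\log(p/q)$. So $\epsilon e^{B/\epsilon}\le\Gamma(\epsilon)\le e^{1+B/\epsilon}$.
- **Total variation and Hellinger.** For small $p$, every $0<q\le p$ is admissible. So $\Gamma(\epsilon)=\infty$ for small $\epsilon$.
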